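# The Limits of Calibrating and Debiasing Layer-wise Sampling for Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2023) improve the layer-dependent sampler LADIES by flattening its sampling probabilities and debiasing its estimator, and analyze both changes for one layer. We determine how far such changes can go for $L\ge2$ layers. We study the worst-case mean squared error of linear propagation of bounded features on regular graphs, with $r$ samples per layer per batch node. Estimators are arbitrary, except that they read features only at the sampled input layer.

With flat probabilities, the optimal error is $r^{-1/2^{L-1}}$ up to absolute constants, so a small constant error requires a sample size doubly exponential in the depth. Debiased LADIES attains order $r^{-1/(L-1)}$ at fixed depth. This is optimal among all feature-blind layer-dependent samplers that remember only the current node set and keep all its neighbors when they fit in the budget. If layers may use fewer samples, the optimal orders become $r^{-2/(L+1)}$ for flat probabilities and $r^{-2/L}$ for the whole class.

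## 1 Introduction

The output of an $L$-layer graph convolutional network (GCN) at a node depends on its entire $L$-hop neighborhood. Layer-wise sampling limits this "neighbor explosion" by keeping a prescribed number of nodes in each layer. LADIES (Zou et al., 2019) draws them with probabilities proportional to squared column norms of the current rows of the propagation matrix. Chen et al. (2023) use unsquared norms, called *flat* probabilities, and remove the bias caused by sampling without replacement. Their analysis concerns one aggregation step, where flat probabilities have the smaller variance if the embedding norms are sufficiently uniform.

A sampled layer, however, also determines the candidates for the next layer. We show that this reverses the comparison in the worst case, starting at two layers. We then determine the best rate obtainable by any other choice of probabilities based on the current node set, with any debiasing method.

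Table 1 collects the results. Every entry has matching upper and lower bounds. A *memoryless* sampler does not see the features, chooses each layer from the preceding node set alone, and keeps all candidates when they fit. The lower bounds allow any estimator that reads features only at the sampled input layer.

**Table 1.** Order of the optimal worst-case mean squared error for linear propagation of bounded features on regular graphs, at fixed $L\ge2$. The batch size is $b$ and $r=s/b$.

| Sampler | Budget $s$ in each layer | Best budgets, each at most $s$ |
|---|---|---|
| Flat probabilities | $r^{-1/2^{L-1}}$ | $r^{-2/(L+1)}$ |
| LADIES probabilities | $r^{-1/(L-1)}$ | $r^{-2/L}$ |
| Best memoryless sampler | $r^{-1/(L-1)}$ | $r^{-2/L}$ |
| Best sampler with memory | $r^{-1}$ | $r^{-1}$ |

In this setting, a memoryless sampler needs a largest layer of order $b\varepsilon^{-L}$ to guarantee root mean squared error $\varepsilon$. Calibration and debiasing therefore cannot remove neighbor explosion from the worst-case guarantee.

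### 1.1 Background and Related Work

**Variance of layer-wise sampling.** The closest works are Zou et al. (2019), whose variance comparison is restricted to two-layer networks, and Chen et al. (2023). Balın and Çatalyürek (2023) propose a Poisson variant, PLADIES. They point out that optimality for matrix multiplication need not survive nonlinearities and multiple layers. Niu et al. (2025) derive neural tangent kernels under neighborhood sampling. We know of no earlier matching bounds for layer-dependent sampling at general depth.

**Sampling without replacement.** Our upper bounds use the ordered estimators of Des Raj (1956), whose weighted averages form the debiasing family of Chen et al. (2023). For one sampling stage, Cohen et al. (2009) prove a lower bound for weighted sampling without replacement, and Aronow and Lopatto (2026) determine minimax unbiased strategies. The losses studied here arise from composing several stages.

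**Particle methods.** Degeneration of accumulated importance weights, and its repair by resampling, are classical (Del Moral, 2004; see also Lim and Weare, 2017). The last row of Table 1 applies this known idea and is included as a benchmark.

## 2 Notations and Preliminaries

### 2.1 Graph Convolutional Networks

Let $G$ be a finite simple graph on $n$ nodes with adjacency matrix $A$. For a node set $U$, let $N[U]$ consist of $U$ and its neighbors. Put $d_i=|N[\{i\}]|$, $D=\operatorname{diag}(d_i)$, and
$$P=D^{-1/2}(A+I)D^{-1/2}.$$
Degrees always count the self-loop. On a regular graph, all $d_i$ equal $d$ and $P=(A+I)/d$.

The target is $z=P^Lx$ for features $x\in[0,1]^n$. This is also the output of a ReLU or ELU GCN with one channel and unit weights, so our lower bounds apply to those architectures. Our upper bounds concern only linear propagation.

Throughout, $L\ge2$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $L$ and on the exponent $\gamma$ below.

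### 2.2 Layer-wise Sampling

We number layers from the output. Let $V_0$ be a batch of $b$ nodes. A *schedule* is a list of integer budgets $s_1,\dots,s_L\ge b$, fixed before the graph is given.

**Definition 1.** A *layer-dependent sampler* successively draws sets $V_l\subseteq N[V_{l-1}]$ without seeing $x$, subject to two conditions:

1. The conditional expectation of $|V_l|$ given the past is at most $s_l$.
2. If $|N[V_{l-1}]|\le s_l$, then $V_l=N[V_{l-1}]$.

It is *memoryless* if, for the given $b$ and schedule, the conditional law of $V_l$ is a function of $(G,l,V_{l-1})$ alone, the same function for every batch.

A memoryless sampler may inspect the whole graph and use unlimited computation. The notion is stronger than "history-oblivious" in Chen et al. (2023), which only excludes information from training.

Weighted random sampling (WRS) draws distinct candidates one at a time, with probabilities proportional to $p_i$ among those remaining. For $0<\gamma\le1$, the *power sampler* $\mathsf S_\gamma$ obtains $V_{l+1}$ by making $\min(s_{l+1},|N[V_l]|)$ such draws with
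$$p_i\propto\Big(\sum_{j\in V_l}P_{ji}^2\Big)^{\gamma}.$$
LADIES is $\mathsf S_1$ and the flat sampler is $\mathsf S_{1/2}$. These samplers and PLADIES are memoryless. On a regular graph,
$$p_i\propto k_i^\gamma,\qquad k_i=|N[\{i\}]\cap V_l|. \tag{1}$$

### 2.3 Debiasing

Given WRS draws $I_1,\dots,I_s$, Des Raj's estimators of a sum $\sum_i y_i$ are
$$\Pi_k=\sum_{j<k}y_{I_j}+\frac{y_{I_k}}{p_{I_k}}\Big(1-\sum_{j<k}p_{I_j}\Big).$$
For $0\le\tau<s$, write the average of $\Pi_{\tau+1},\dots,\Pi_s$ as $\sum_i\beta_iy_i$. The coefficients $\beta_i$ are positive on the sample and zero elsewhere. If all candidates are kept, we instead give them coefficient one.

Let $S_l$ be the diagonal matrix of coefficients in layer $l$. The *debiased estimator* is
$$\hat z_v=(PS_1PS_2\cdots PS_Lx)_v,\qquad v\in V_0. \tag{2}$$
Unless stated otherwise, $\tau=0$. This is the recursion of Chen et al. (2023) with $\alpha_k=1/k$, the choice used in the proof of their variance bound.

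## 3 Evaluation Setup

**Estimators.** An estimator may be any function of the graph, the batch, the complete sampling record, and the features on $V_L$. This covers every debiasing rule, Rao–Blackwellization, and row normalization. Neither linearity nor unbiasedness is required.

**Metric.** The risk of a sampler is
$$\mathcal R(\mathsf S)=\inf_{\hat z}\ \sup_{G\text{ regular},\ |V_0|=b,\ x\in[0,1]^n}\ \frac1b\sum_{v\in V_0}\mathbb E(\hat z_v-z_v)^2.$$
The supremum includes all degrees and graph sizes. Proposition 6 explains the restriction to regular graphs.

**Schedules.** Fix an integer $s\ge b$ and put $r=s/b$. A schedule is *balanced* if $s\le s_1\le\dots\le s_L\le2^Ls$. This includes the constant and doubling schedules used by Chen et al. (2023).

## 4 Reconsider Flat Probabilities over Several Layers

### 4.1 The Limitation of One-layer Analysis

We first describe the mechanism informally. Suppose a constant share of the output comes from a large clique, and the rest of the neighborhood is a tree. If $k$ of the $s$ current nodes lie in the clique, (1) gives the clique a total flat score of about $d\sqrt k$. The tree has total score about $d(s-k)$.

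Once $k\le s/2$, the next layer thus has only about $\sqrt k$ clique nodes. Their number falls through $s,s^{1/2},s^{1/4},\dots$, although the clique's share of the output stays constant. Reweighting cannot recover the features that were never read.

### 4.2 Analysis of the Error

**Theorem 1.** If $s_1=\dots=s_L=s$, then
$$\frac1{2304}\,r^{-1/2^{L-1}}\le\mathcal R(\mathsf S_{1/2})\le4\,r^{-1/2^{L-1}}.$$
The estimator (2) satisfies the upper bound whenever that bound is at most one.

Root mean squared error $\varepsilon$ therefore requires $r\ge(48\varepsilon)^{-2^L}$. For $\varepsilon=1/100$, this exceeds $2^{2^L}$.

The next theorem covers every amount of flattening.

**Theorem 2.** For $0<\gamma\le1$ and every balanced schedule,
$$\mathcal R(\mathsf S_\gamma)\asymp r^{-\theta_L},\qquad \theta_L=\min_{1\le m\le L-1}\frac{\gamma^{L-m}}m.$$
The estimator (2) attains this order.

For LADIES, $\theta_L=1/(L-1)$. For every $\gamma<1$, the exponent is exponentially small in $L$. The upper bounds are proved in Appendix A and the lower bounds in Appendix B, except that the case $\gamma=1$ follows from Theorem 3.

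**Remark.** Unequal embedding norms are not the cause of this gap. On a regular graph, replacing $x$ by $1-\eta+\eta x$ puts every exact embedding in every layer in $[1-\eta,1]$. It also multiplies every risk by $\eta^2$. The ratio between the two samplers is thus unchanged, however nearly uniform the norms are.

## 5 Limits of Calibration and Debiasing

### 5.1 Arbitrary Sampling Probabilities

One might hope that a different function of the column norms, or a correlated design computed from the whole graph, would improve on LADIES. Neither can improve its rate.

**Theorem 3.** With a balanced schedule, every memoryless sampler satisfies
$$\mathcal R(\mathsf S)\gtrsim r^{-1/(L-1)}.$$
Debiased LADIES is therefore rate-optimal in this class.

The proof, in Appendix C, constructs many possible batch nodes with exactly the same $(L-1)$-hop neighborhood. This neighborhood fits in the budget, so the sampler keeps it and loses all information about its starting point. Each starting point depends heavily on a small part of the last layer, and the sampler cannot tell which part to favor.

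### 5.2 Arbitrary Sample Sizes

Smaller early layers can help, because they leave fewer nodes to compete for the later budgets.

**Theorem 4.** Let the infima range over schedules with $b\le s_l\le s$ for all $l$. Then
$$\inf_{\text{schedule}}\mathcal R(\mathsf S_{1/2})\asymp r^{-2/(L+1)},\qquad \inf_{\text{schedule}}\ \inf_{\mathsf S\text{ memoryless}}\mathcal R(\mathsf S)\asymp r^{-2/L}.$$
The first order is attained by (2) with $s_l=\lceil br^{(l+1)/(L+1)}\rceil$ and $\tau=\lfloor s_l/2\rfloor$. The second is attained by debiased LADIES with $s_l=\lceil br^{\max(l,2)/L}\rceil$.

The proof is in Appendices A.3, B.2 and C.2.

### 5.3 Effects of Memory and Irregularity

Sampling according to the accumulated weights restores the Monte Carlo rate. It requires $b$ weight vectors but no features, so it can still be done before training.

**Proposition 5.** Every layer-dependent sampler has $\mathcal R(\mathsf S)\gtrsim b/s_1$. For every balanced schedule, there is a layer-dependent WRS sampler with memory for which (2) satisfies, on every graph,
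$$\mathbb E(\hat z_v-z_v)^2\le\frac{d_v}{\min_i d_i}\Big[(1+1/r)^L-1\Big].$$

Without regularity, memoryless samplers have no vanishing error guarantee from three layers on.

**Proposition 6.** Let $L\ge3$, let $r\ge L+1$, and let the schedule be balanced. For every memoryless sampler and estimator, there are a graph, a batch with all $d_v=3$, and features in $[0,1]$ for which the average mean squared error is $\gtrsim1$.

On the same instances, Proposition 5 gives error $\lesssim1/r$. The proofs are in Appendices A.4, B.2 and C.3.

## 6 Conclusion and Discussion

For linear propagation on regular graphs, debiasing LADIES already achieves the best worst-case rate available to a memoryless sampler. Flattening the probabilities worsens that rate at every depth $L\ge2$. A better rate than $r^{-2/L}$ requires leaving the memoryless class, for example by carrying weights between layers.

These are worst-case results for large $r$, and the degrees of the hard graphs grow with $r$. They do not contradict the gains that Chen et al. (2023) observe on irregular benchmarks with small $r$. The lower bounds for general memoryless samplers use condition 2 of Definition 1, and we make no claim about samplers that discard nodes they could afford. Matching upper bounds for general nonlinear networks are not established here.

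## Appendix A: Variance of the Debiased Estimator

### A.1 Propagation of Variance

Given the earlier draws, $\Pi_k$ has mean $\sum_i y_i$ and variance at most $\sum_{i\text{ undrawn}}y_i^2/p_i$. The $\Pi_k$ are therefore uncorrelated. A candidate remains undrawn after $\tau$ draws with probability at most $(1-p_i)^\tau$. Hence
$$\mathbb E\beta_i=1,\qquad \operatorname{Var}\Big(\sum_i\beta_iy_i\Big)\le\sum_i\nu_iy_i^2,\qquad \nu_i=\frac{(1-p_i)^\tau}{(s-\tau)p_i}. \tag{3}$$
Sums here run over candidates. When all candidates are kept, we take $\nu_i=0$.

Suppose $G$ is regular and fix $v\in V_0$. Let $w_0$ be the indicator row vector of $v$, and define
$$\mu_l=w_{l-1}P,\qquad w_l=\mu_lS_l,\qquad \Delta_l=\sum_i\nu_i\mu_l(i)^2,$$
using the factors $\nu_i$ of layer $l$. The vector $w_l$ is nonnegative and supported on $V_l$. Put
$$a_l=\mathbb E\|w_l\|_1^2,\qquad \delta_l=\mathbb E\Delta_l/a_{l-1}.$$

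**Lemma 7.** We have $a_{l-1}\le a_l$ and $\mathbb E(\hat z_v-z_v)^2\le\prod_{l=1}^L(1+\delta_l)-1$.

*Proof.* By (3), $w_lP^{L-l}x$ is a martingale from $z_v$ to $\hat z_v$. Its $l$-th increment has conditional variance at most $\Delta_l$, since $P^{L-l}x\in[0,1]^n$. Taking $x=\mathbf1$ gives $a_{l-1}\le a_l\le(1+\delta_l)a_{l-1}$. For general $x$, the error is at most
$$\sum_l\delta_la_{l-1}\le\sum_l\delta_l\prod_{j<l}(1+\delta_j)=\prod_l(1+\delta_l)-1.\qquad\square$$

For a power sampler, $|V_l|\le n_l:=\min(s_l,bd^l)$, where $s_0=b$. Write $\phi_l=n_l/s_{l+1}$.

**Lemma 8.** For $\mathsf S_\gamma$ with $\tau=0$,
$$\delta_1\le b/s_1,\qquad \delta_{l+1}\le\phi_l(1/d+\delta_l)^\gamma\quad(l\ge1). \tag{4}$$
Moreover, $\delta_{l+1}=0$ if $d\phi_l\le1$. With $\tau=\lfloor s_l/2\rfloor$ in each layer, (4) holds with an extra factor 2, and for $\gamma=1/2$ we also have
$$\delta_{l+1}\le4\phi_l^2(1+d\delta_l). \tag{5}$$

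*Proof.* Each entry of $\mu_{l+1}$ is at most $\|w_l\|_1/d$, and the entries sum to $\|w_l\|_1$. Also, $d\mu_{l+1}(i)$ is a sum of $k_i$ entries of $w_l$, and each entry occurs in $d$ such sums. These facts and Cauchy–Schwarz give
$$\sum_i\mu_{l+1}(i)^2\le\frac{\|w_l\|_1^2}d,\qquad \sum_i\frac{\mu_{l+1}(i)^2}{k_i}\le\frac{\|w_l\|_2^2}d. \tag{6}$$
Since $\operatorname{Var}\beta_i\le\nu_i$, for $l\ge1$ we obtain
$$\mathbb E\|w_l\|_2^2\le a_{l-1}/d+\mathbb E\Delta_l\le a_l(1/d+\delta_l). \tag{7}$$

The normalizer in (1) satisfies $Z=\sum_i k_i^\gamma\le\sum_i k_i\le dn_l$. For $\tau=0$, Hölder's inequality and (6) yield
$$\Delta_{l+1}\le\frac Z{s_{l+1}}\sum_i\frac{\mu_{l+1}(i)^2}{k_i^\gamma}\le\phi_l\|w_l\|_2^{2\gamma}\|w_l\|_1^{2(1-\gamma)}.$$
For $l=0$, this is the first bound in (4). For $l\ge1$, take expectations and apply Hölder again, followed by (7). If $d\phi_l\le1$, all candidates fit and $\Delta_{l+1}=0$.

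For a layer of size $s$ with $\tau=\lfloor s/2\rfloor$, the inequality $p(1-p)^\tau\le1/(\tau+1)$ gives
$$\nu_i\le\min\Big\{\frac2{sp_i},\frac4{(sp_i)^2}\Big\}.$$
The first term gives (4) with a factor 2. For $\gamma=1/2$, the second gives $\Delta_{l+1}\le4(d\phi_l)^2\sum_i\mu_{l+1}(i)^2/k_i$. Now (5) follows from (6) and (7). $\square$

### A.2 Upper Bounds in Theorems 1 and 2

For a balanced schedule, $\phi_l\le\min(1,d^l/r)$. Thus $\phi_l^{1/\gamma}\le\phi_l^{1/l}\le\min(1,dr^{-1/l})$, and (4) becomes
$$\delta_1\le1/r,\qquad\delta_{l+1}\le(r^{-1/l}+\delta_l)^\gamma. \tag{8}$$
With $\theta_1=1$, the exponents of Theorem 2 satisfy $\theta_{l+1}=\gamma\min(1/l,\theta_l)$. Induction gives $\delta_l\le lr^{-\theta_l}\le Lr^{-\theta_L}$. Lemma 7 proves the upper bound in Theorem 2.

For $\gamma=1/2$, (8) and $1/l\ge2^{1-l}$ give $\delta_l\le2r^{-2^{1-l}}$ by induction. Put $y=r^{-2^{1-L}}$. If $y\le1/4$, then
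$$\sum_l\delta_l\le2(y+y^2+y^4+\cdots)\le8y/3\le2/3.$$
Since $e^u-1\le3u/2$ on $[0,2/3]$, the error is at most $4y$. If $y>1/4$, the constant estimator $1/2$ suffices. $\square$

### A.3 Upper Bounds in Theorem 4

By Lemma 7, it suffices in each case to show $\delta_l\lesssim g^{-2}$ for the indicated $g$.

**LADIES.** Let $g=r^{1/L}$. Then $\delta_1\le g^{-2}$ and $\delta_{l+1}\le\delta_l+\phi_l/d$. For $l=1$, we have $\phi_1/d\le b/s_2\le g^{-2}$. For $l\ge2$, either $\delta_{l+1}=0$ or $1/d<\phi_l\le2/g$. In all cases $\delta_{l+1}\le\delta_l+4g^{-2}$.

**Flat probabilities.** Let $g=r^{1/(L+1)}$. Then $\delta_1\le2g^{-2}$, and $\phi_l\le2/g$ for $l\ge1$. Suppose $\delta_l\le Cg^{-2}$. If $d\ge g^2$, the doubled version of (4) gives $\delta_{l+1}\le4\sqrt{1+C}\,g^{-2}$. Otherwise, (5) gives $\delta_{l+1}\le16(1+C)g^{-2}$. $\square$

### A.4 Upper Bound in Proposition 5

Let $T=D^{-1}(A+I)$. Define $w_l^v$ and $\mu_l^v$ as above, with $T$ in place of $P$. Lemma 7 still applies because $T$ is row-stochastic. In layer $l$, use
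$$p_i=\frac1b\sum_{v\in V_0}\frac{\mu_l^v(i)}{\|\mu_l^v\|_1}.$$
By induction, every sampled node has positive weight for some $v$, so every candidate has positive probability. For each $v$, (3) gives $\Delta_l\le(b/s_l)\|w_{l-1}^v\|_1^2$. Hence $\delta_l\le1/r$.

Since $P=D^{1/2}TD^{-1/2}$ and diagonal matrices commute, (2) equals $\sqrt{d_v}\,w_L^vD^{-1/2}x$. The entries of $\sqrt{d_v}D^{-1/2}x$ lie in $[0,\sqrt{d_v/\min_i d_i}]$. Rescaling and applying Lemma 7 finishes the proof. $\square$

## Appendix B: Lower Bounds for Flattened Probabilities

### B.1 Two Tools

**Padding.** Let $H$ be a graph with degrees at most $d$, where $d\ge3$. Attach new *children* to each node until its degree is $d$. Repeat on the new nodes, creating $L+1$ generations in total. Then repeatedly take two copies of the graph and join the two copies of each deficient node. This standard doubling procedure ends in a finite regular graph. Walks of length at most $L$ from $H$ see only $H$ and its attached trees.

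**Unobserved features.** The next lemma is a beta-binomial Bayes argument in the style of Hodges and Lehmann (1950). It holds on any graph and allows a random batch.

**Lemma 9.** Fix disjoint node sets, called *cells*, grouped into *blocks* of $B$ cells. Suppose each batch node $v$ has a block whose cells $C$ all satisfy $\sum_{i\in C}(P^L)_{vi}\ge\kappa/B$. Let $J_v$ count the cells of this block that meet $V_L$. For every estimator, some batch and some $x\in\{0,1\}^n$ have average mean squared error at least
$$\frac{\kappa^2}{6b}\,\mathbb E\sum_{v\in V_0}\frac{1-J_v/B}{J_v+2}. \tag{9}$$
If $b^{-1}\mathbb E\sum_vJ_v\le y\le B/2$, this is at least $\kappa^2/(12(y+2))$.

*Proof.* Independently for each block, draw $\Theta$ uniformly from $[0,1]$ and give its cells conditionally independent Bernoulli$(\Theta)$ values. All nodes in a cell receive its value, and all other features are zero.

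Condition on the batch and the sampling record, which are independent of $x$. The mean squared error is at least the expected posterior variance. Blocks remain independent under the posterior, so we may retain only the contribution of the block of $v$. Its unobserved values have nonnegative posterior covariances. Lowering their coefficients to $\kappa/B$ therefore cannot increase the variance.

After $J$ observations, the expected posterior variance of $\Theta$ is $1/(6(J+2))$. Also $\mathbb E\,\Theta(1-\Theta)=1/6$. The sum of the unobserved values thus has expected posterior variance
$$\frac{B-J}6+\frac{(B-J)^2}{6(J+2)}=\frac{(B-J)(B+2)}{6(J+2)}.$$
Multiplying by $\kappa^2/B^2$ and averaging gives (9). The last assertion follows from Jensen's inequality, since $(1-J/B)/(J+2)$ is convex and decreasing. $\square$

### B.2 Chains of Complete Bipartite Graphs

Fix $q\ge1$ and $1\le\ell\le L$. Let $K_0$ be a single root and let $K_1,\dots,K_\ell$ have $q$ nodes each. Join consecutive sets completely and pad to degree $d=4q$. Take $b$ disjoint copies, with their roots as the batch. Every node that can be sampled has at least $q$ children, and distinct nodes have disjoint sets of children. Hence
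$$|N[V_j]|\ge q|V_j|. \tag{10}$$

The cell of $u\in K_\ell$ consists of its descendants $L-\ell$ generations below it, or of $u$ itself if $\ell=L$. Each copy forms one block. At least $q^{L-1}$ walks of length $L$ lead from the root to each cell, so Lemma 9 applies with $B=q$ and $\kappa=4^{-L}$.

Every node of $V_L$ ends a walk whose $j$-th node lies in $V_j$. For a node in the cell of $u$, this walk is a shortest path and visits $u$ at step $\ell$. Thus the cell can meet $V_L$ only if $u\in V_\ell$.

**Lower bound in Proposition 5.** Take $\ell=1$ and $q\ge2s_1$. Lemma 9 with $y=s_1/b$ gives $\mathcal R(\mathsf S)\gtrsim b/s_1$. $\square$

**An inclusion recursion.** Consider WRS with budget $s'$ on $M$ candidates whose scores $k_i^\gamma$ are at least one. It includes $i$ with probability at most $2s'k_i^\gamma/M$. This is trivial if $M<2s'$. Otherwise, the remaining total score is at least $M/2$ at every draw, and a union bound applies.

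Put $y_0=1$ and $y_j=d\max_i\Pr(i\in V_j)$ for $j\ge1$. The counts $k_i$ formed from $V_j$ satisfy $\mathbb Ek_i\le y_j$. If $|V_j|\ge\sigma$ surely, then (10) and Jensen's inequality give
$$y_{j+1}\le8\,\frac{s_{j+1}}{\sigma}\,y_j^\gamma. \tag{11}$$
Since $\mathbb EJ_v\le y_\ell/4$, Lemma 9 gives
$$\mathcal R(\mathsf S_\gamma)\gtrsim1/Y\qquad\text{whenever }\max(1,y_\ell)\le Y\le2q. \tag{12}$$

**Lower bound in Theorem 2 for $\gamma<1$.** Fix $1\le m\le L-1$. Take $\ell=L$ and $q=\lceil Cr^{1/m}\rceil$, where $C\ge1$. By (10), $|V_j|\ge\min(s,bq^j)=s$ for $j\ge m$. Starting from $y_m\le4q$, (11) yields
$$y_L\le Y:=2^{L(L+3)}(4q)^{\gamma^{L-m}}.$$
For $C$ large in terms of $L$ and $\gamma$, we have $Y\le2q$. Then (12) gives risk $\gtrsim r^{-\gamma^{L-m}/m}$. Choose the best $m$. $\square$

**Lower bound for flat probabilities in Theorem 4.** Given the schedule, put $s_0=b$, $t_0=1$, and $t_j=(s_j/s_{j-1})\sqrt{t_{j-1}}$. Then
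$$t_L\prod_{j=1}^{L-1}\sqrt{t_j}=s_L/b\le r,$$
so some $\ell\in\{1,\dots,L\}$ has $t_\ell\le r^{2/(L+1)}$. Use this $\ell$ and $q=32s$. By (10), $|V_j|=s_j$ for all $j$. Induction in (11) gives $y_j\le64t_j$. Apply (12) with $Y=64r^{2/(L+1)}$. $\square$

### B.3 Lower Bound in Theorem 1

Let $d$ be a large multiple of four. Join a root to $d/4$ nodes of a clique on $d-1$ nodes, and pad to degree $d$. Take $b$ disjoint copies, with their roots as the batch. Each clique is a block of singleton cells. Counting walks that enter the clique immediately and stay there shows that we may take
$$B=d-1,\qquad\kappa=\tfrac14(1-1/d)^{L-1}.$$

Let $X_{l,c}$ count the nodes of $V_l$ in clique $c$. Put $X_l=\sum_cX_{l,c}$ and $W_l=\sum_c\sqrt{X_{l,c}}$. We let $d\to\infty$ with $b,s,L$ fixed.

The first layer is a uniform sample of its candidates. Hence $\mathbb EX_1=s/4$, and the probability that this layer contains a root tends to zero.

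Suppose $V_l$ has $s$ nodes and contains no root. Call a candidate *exceptional* if it is a root, a member of $V_l$, a parent of a member, or a child of a sampled clique node. There are at most $4s$ such candidates, and all scores are at most $\sqrt s$. The other candidates are:

- $d-O(s)$ nodes of score $\sqrt{X_{l,c}}$ in each clique with $X_{l,c}>0$;
- $d-O(s)$ children of score one for each of the $s-X_l$ sampled tree nodes.

Uniformly over such $V_l$, the probability of drawing an exceptional node tends to zero. Removing at most $s$ drawn nodes changes the total scores by an amount independent of $d$. The counts $(X_{l,c})$ therefore converge in distribution to a finite Markov chain. Each step of this chain makes $s$ independent draws, each landing in clique $c$ with probability
$$\frac{\sqrt{X_{l,c}}}{W_l+s-X_l}.$$

From now on, expectations refer to the limiting chain. The risk is a supremum over all degrees, so we may pass to the limit in (9). Convexity then gives
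$$\mathcal R(\mathsf S_{1/2})\ge\frac1{96}\,\mathbb E\frac1{X_L/b+2}. \tag{13}$$

We have $W_l\le\min(X_l,\sqrt{bX_l})$ and
$$\mathbb E[X_{l+1}\mid\text{past}]=\frac{sW_l}{W_l+s-X_l}.$$
This is always at most $X_l$. When $X_l\le s/2$, it is also at most $2\sqrt{bX_l}$.

Let $E_l=\{X_1,\dots,X_l\le s/2\}$. The maximal inequality for nonnegative supermartingales gives $\Pr(E_L)\ge1/2$. The numbers $u_l=\mathbb E[X_l\mathbf1_{E_l}]/b$ satisfy $u_1\le r/4$ and $u_{l+1}\le2\sqrt{u_l}$. Hence $u_L\le4r^{2^{1-L}}$. By Cauchy–Schwarz,
$$\mathbb E\frac1{X_L/b+2}\ge\frac{\Pr(E_L)^2}{u_L+2}\ge\frac1{24}\,r^{-2^{1-L}}.$$
Together with (13), this proves the bound. $\square$

## Appendix C: Lower Bounds for All Memoryless Samplers

### C.1 A Graph on Which the Batch Is Forgotten

**Lemma 10.** Let $1\le m\le L-1$, let $q\ge2$, and let $t$ be a positive divisor of $q$. Suppose that
$$s_j\ge b(3mq)^j\quad(1\le j\le m),\qquad s_{m+1}\le bq^mt/2. \tag{14}$$
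Then every memoryless sampler has $\mathcal R(\mathsf S)\gtrsim1/(qt)$.

*Proof.* **Construction.** Define the *core* $\{-m,\dots,m\}\times\{1,\dots,q\}^m$. Join distinct nodes $(j,a)$ and $(j',a')$ if $|j-j'|\le1$ and $a,a'$ differ in at most one coordinate. Put $h=m(q-1)+1$ and $d=3h$, so that $q\le h\le mq$. Nodes at levels $|j|<m$ have degree $d$, and nodes at levels $\pm m$ have degree $2h$.

Divide level $m$ into $q^{m-1}$ *lines* by fixing $(a_2,\dots,a_m)$. Divide each line into $t$ equal segments, and join each segment completely to its own $h$ new *exit* nodes. Pad to degree $d$. Exits, and tree nodes before the last generation, have at least $h$ children.

The cell of an exit consists of its descendants $L-m-1$ generations below it. The $B=th$ cells belonging to a line form a block. Take $b$ disjoint copies. Independently in each, choose the batch node $(0,a)$ with $a$ uniform. Assign to it the block indexed by $(a_2,\dots,a_m)$.

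**Weight of the assigned block.** Consider walks from $(0,a)$ that rise one level at each step and change only the first coordinate of $a$. Exactly $q^m/t$ of them end in a given segment of the assigned line. Each can continue through a given exit of that segment into its cell in at least $h^{L-m-1}$ ways. Each cell therefore has weight at least
$$\frac{q^mh^{L-m-1}}{t\,d^L}\ge\frac{(3L)^{-L}}{th}.$$
We may take $\kappa=(3L)^{-L}$.

**Samples in the assigned block.** A ball of radius $j$ has at most $d^j\le(3mq)^j$ nodes. By (14), the sampler keeps every candidate in the first $m$ layers. The ball of radius $m$ around any $(0,a)$ is exactly the core. Thus $V_m$ is the same for every choice of batch, and memorylessness makes $V_{m+1}$ independent of the batch.

All exits are at distance $m+1$ from the batch node of their copy. As in Appendix B.2, a cell meets $V_L$ only if its exit belongs to $V_{m+1}$. The assigned line is uniform among $q^{m-1}$ lines, so
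$$\frac1b\,\mathbb E\sum_vJ_v\le\frac{s_{m+1}}{bq^{m-1}}\le\frac{qt}2\le\frac B2.$$
Lemma 9 completes the proof. $\square$

### C.2 Proof of Theorem 3 and the Remaining Bound in Theorem 4

**Balanced schedules.** Take $m=L-1$ and $t=2^{L+1}(6m)^m$. If $r^{1/m}<3mt$, then $r\lesssim1$, and the lower bound of Proposition 5 suffices.

Otherwise, let $q$ be the largest multiple of $t$ with $3mq\le r^{1/m}$. Then $r^{1/m}\le6mq$. The first part of (14) holds because $s_j\ge br$. The second holds because
$$s_L/b\le2^Lr\le2^L(6mq)^m=q^mt/2.$$
Lemma 10 gives risk $\gtrsim r^{-1/(L-1)}$. $\square$

**Arbitrary schedules.** Put $\rho_j=(s_j/b)^{1/j}\ge1$. Choose $\ell$ minimizing $(9L)^j\rho_j$ over $1\le j\le L$. Then
$$\rho_\ell\le(9L)^Lr^{1/L},\qquad \rho_j\ge9L\rho_\ell\quad(j<\ell).$$
If $\ell=1$, Proposition 5 gives risk $\gtrsim\rho_\ell^{-1}\ge\rho_\ell^{-2}$.

Otherwise, take $m=\ell-1$ and $t=q=\lceil2\rho_\ell\rceil\le3\rho_\ell$. For $j\le m$ we have $\rho_j\ge3mq$. Also $s_\ell/b\le(q/2)^\ell\le q^mt/2$. Thus (14) holds, and Lemma 10 gives risk $\gtrsim\rho_\ell^{-2}$. In both cases the risk is $\gtrsim r^{-2/L}$. $\square$

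### C.3 Proof of Proposition 6

Put $M=\lfloor(r-1)/L\rfloor$ and $B=6L2^L$. Then $M\ge1$ and $LM+1\le r\le3LM$. Take $M$ disjoint paths with $L$ nodes each, and join one hub to every path node. Attach $B$ leaves to the last node of each path. These leaves form a block of singleton cells.

Take $b$ disjoint copies. Independently in each, choose the first node of a uniformly random path as the batch node, and assign it that path's block. Its degree is three. All path nodes and leaves have degree at most $B+3$, so each assigned leaf has weight at least $(B+3)^{-L}$. Hence $\kappa\gtrsim1$.

Since $L\ge3$, the two-hop neighborhood of a batch node consists exactly of the hub and all path nodes in its copy. These neighborhoods fit in the budget, so $V_2$ does not depend on the batch. By memorylessness, neither does the law of $V_L$. Consequently,
$$\frac1b\,\mathbb E\sum_vJ_v\le\frac{s_L}{bM}\le3L2^L=B/2.$$
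Lemma 9 bounds the error below by a positive constant depending only on $L$. $\square$
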